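# Preemption and the Maximal Inequality: Strongly Competitive Bandwidth Allocation in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that reserves bandwidth on-line may leave links idle although there is demand for them. Bar-Noy, Canetti, Kutten, Mansour and Schieber showed that preemption largely removes this loss on a single link and on a line. If calls are bounded away from the link capacity, their algorithms carry a constant fraction of the *cover*, which is the total demand after truncating it on each link at the capacity. We determine the fraction of the cover that can be guaranteed for small calls in *every* network with equal link capacities, and for every family of permitted routes.

The answer is given by the Hardy–Littlewood maximal operator of the routes. Up to universal constants, the best fraction is the reciprocal of its $L^1$ norm without preemption, and the reciprocal of its *weak* $L^1$ norm with preemption. Even an off-line algorithm cannot guarantee more than the latter. We also determine the best fraction when only an $\varepsilon$ share of the accepted throughput may be preempted. These bounds are attained by randomized algorithms when each call uses at most $1/(4\ln 2m)$ of the capacity, where $m$ is the number of links, and by deterministic algorithms for somewhat smaller calls. Finally, a class of networks admits a constant fraction for calls of some constant size if and only if the weak norm is bounded on the class.

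## 1 Introduction

Reserving bandwidth gives a connection a predictable quality of service, and the network pays for this in utilization. A call must be carried on all the links of its route or on none, and it must be accepted or rejected before later requests are known. A call accepted early may therefore block a later one that would have put many more links to work. On a line, non-preemptive on-line algorithms lose a logarithmic factor for this reason [AAP93].

Bar-Noy, Canetti, Kutten, Mansour and Schieber [BCK+99] showed that the loss drops to a constant if calls in service may be **preempted**, provided that no call takes more than a fixed fraction $\delta<1$ of a link. They treated a single link over time, and a line within one time slot. Their algorithms are **strongly competitive**: they gain a constant fraction of the **cover**, which is the traffic that would be carried if each link could serve its own demand regardless of the others. Strong competitiveness implies ordinary competitiveness, and it measures the whole cost in utilization of reserving bandwidth.

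Their algorithms depend on the fact that a route is an interval, and this leaves open what preemption achieves in general. In which networks does it break the logarithmic barrier? How much does it gain in a given network? How much traffic must be aborted to obtain this gain? We answer these three questions for strong competitiveness and small calls.

Our model is an arbitrary set of $m$ links of equal capacity, with an arbitrary family of permitted routes. A route may be a path, a multicast tree, or a set of (link, time slot) pairs. Given prices on the links, assign to each link the highest price per unit length of a route through it. This is the Hardy–Littlewood maximal operator of the family. Let $L$ be its $L^1$ norm, and let $K$ be its weak $L^1$ norm. We show that for small calls the optimal strong competitive ratio is

$$\Theta(1/L)\ \text{ without preemption},\qquad \Theta(1/K)\ \text{ with preemption}.$$

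This holds for each network separately, with universal constants. As $\delta\to0$, the first ratio tends to exactly $1/L$, and the second lies between $0.317/K$ and $1/K$. The bound $1/K$ applies to off-line algorithms too. Thus, once preemption is allowed, knowing the future improves the guaranteed utilization by only a constant factor, in every network.

On a line of $n$ unit links, $L=\Theta(\log n)$ and $K\le2$. The logarithmic barrier is therefore the classical fact that the maximal operator is unbounded on $L^1$. Its removal by preemption corresponds to the weak-type inequality of Hardy and Littlewood [HL30].

Since aborting calls is undesirable, we also consider algorithms that preempt at most an $\varepsilon$ share of the throughput they accept. For every network and every $\varepsilon\le\frac12$, the optimal ratio for small calls is $\Theta(1/N(\varepsilon))$. Here $N(\varepsilon)$ is a truncated norm that interpolates between $K$ and $L$, and it is at most $K\ln(1/\varepsilon)$. Hence giving up a factor $O(t)$ in throughput makes the aborted share exponentially small in $t$.

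For randomized algorithms, "small" means $\delta\le1/(4\ln2m)$. This is an assumption of the kind made in [AAP93], and we show that it cannot be relaxed by more than a factor $O(\log\log m)$. For deterministic algorithms we need $\delta\le1/(64J\ln m)$, where $J$ is the number of scales of route lengths. The deterministic algorithm for this range takes exponential time.

For larger calls we give an efficient deterministic algorithm with ratio $(1-\delta K)^3/(30K^2)$, for every $\delta<1/K$. Both the threshold $1/K$ and the exponent of $K$ are best possible in general.

All our algorithmic results bound the ordinary competitive ratio as well. Our impossibility results are for strong competitiveness. They carry over to the ordinary ratio when $K$ is bounded, but for large $K$ the ordinary ratio can be much better than $1/K$, and we do not characterize it. On the line itself, the algorithms of [BCK+99] have better constants than ours and allow larger calls.

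Preemptive call control was studied in [GGK+97] for calls that occupy an entire link. When all calls have equal value, constant randomized ratios are known for the line [AA03] and for vertex-disjoint paths in trees [AFG10]. With arbitrary values, no constant ratio is possible even on a single link [CI98]. For general packing constraints, [CJTW17] obtain a ratio inversely proportional to the number of links in a route. Allocation with a penalty for cancellation has been studied mainly for matroids, knapsacks and matchings [BHK09, AK09, EFN22]. We know of no earlier result that determines the power of preemption for each given network.

Several of our tools come from elsewhere. Our preemption rule is the primal-dual rule of [BE81], which also underlies the caching algorithm of [Y02]. The task it performs is related to minimizing rejections [BKK01, AAG05]. Valuing a request by its marginal contribution is standard in submodular maximization [FNW78, CJTW17], and our derandomization uses pessimistic estimators [R88]. The connection between maximal inequalities and *off-line* covering properties is classical [CF75, T86], and the acceptance test of Section 4 is adapted from [CF75]. Our contribution is to show that the maximal inequality alone, with no geometric structure, yields an *on-line* algorithm, and that the resulting bounds are tight in every network.

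## 2 The general network model

A **network** consists of a set $E$ of $m\ge2$ links and a nonempty family of nonempty subsets of $E$, called **routes**. Every link $e$ has capacity $1$ and a length $\mu(e)>0$. For a function $f$ on $E$ and a set $X\subseteq E$, we write $f(X)=\sum_{e\in X}f(e)$.

A **call** $c$ has a route $R_c$ and a bandwidth $b_c\in(0,\delta]$, where $\delta\le1$. Its **throughput** is $v_c=b_c\,\mu(R_c)$. For a sequence $S$ of calls, let $v(S)=\sum_{c\in S}v_c$, and let $B_S(e)$ be the total bandwidth of the calls in $S$ that use $e$. The sequence is **feasible** if $B_S(e)\le1$ for all $e$. Its **cover** is

$$V(S)=\sum_{e\in E}\mu(e)\min\{1,B_S(e)\}.$$

Calls arrive one at a time, in arbitrary order. The algorithm knows the network and $\delta$. It accepts or rejects each call on arrival, and it may preempt accepted calls. The calls in service must be feasible at the end of each step. The **gain** is the throughput of the calls that are accepted and never preempted.

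An algorithm is **strongly $\rho$-competitive** if its gain on every sequence $S$ is at least $\rho V(S)$. It is **$\rho$-competitive** if its gain is at least $\rho\,v(S')$ for every feasible $S'\subseteq S$. The first property implies the second. An algorithm has **waste $\varepsilon$** if, on every sequence, the throughput it preempts is at most $\varepsilon$ times the throughput it accepts. For randomized algorithms the sequence is fixed in advance, and all throughputs are replaced by their expectations.

Calls with durations are modeled by taking (link, time slot) pairs as the links. If calls arrive at their starting times, our algorithms may "preempt" a call that has already ended. This is only bookkeeping, since no later call uses its slots. The real schedule is feasible, with at least the gain and at most the waste that we compute.

**The maximal operator.** A **price vector** is a function $f:E\to[0,\infty)$, and $\|f\|=f(E)$. The **unit price** of a route $R$ is $f(R)/\mu(R)$. When $f$ is understood, $u_c$ denotes the unit price of $R_c$. Let

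$$Mf(e)=\max_{R\ni e}\frac{f(R)}{\mu(R)},\qquad G_f(\lambda)=\mu\{e: Mf(e)\ge\lambda\}\quad(\lambda>0),$$

where $Mf(e)=0$ if no route uses $e$. Thus $G_f(\lambda)$ is the length of the union of all routes of unit price at least $\lambda$. For $0\le\varepsilon<1$, with suprema over $f\neq0$, define

$$K=\sup_{f,\lambda}\frac{\lambda\,G_f(\lambda)}{\|f\|},\qquad L=\sup_f\frac{\int_0^\infty G_f(\lambda)\,d\lambda}{\|f\|},\qquad N(\varepsilon)=\sup_f\frac{\int_\varepsilon^1G_f(\lambda)\,d\lambda}{\|f\|}.$$

Note that $\int_0^\infty G_f=\sum_e\mu(e)Mf(e)$. Hence, in terms of the density $f/\mu$, the numbers $L$ and $K$ are the usual $L^1$ and weak $L^1$ norms of $M$.

Taking $f=\mu$ on one route and $f=0$ elsewhere shows that $K\ge1$. Since $G_f$ is non-increasing, $K\le L$. Scaling $f$ shows that $K=\sup_fG_f(1)/\|f\|$ and that $N(0)=L$. For $\lambda\le1$ we have $G_f(1)\le G_f(\lambda)\le K\|f\|/\lambda$. Consequently, for $0\le\varepsilon\le\frac12$ and $t\ge1$,

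$$\frac K2\le N(\varepsilon)\le\min\Big\{L,\ K\ln\frac1\varepsilon\Big\},\qquad N(\varepsilon/t)\le N(\varepsilon)+K\ln t. \tag{1}$$

The **scale** of a route $R$ is the power of two $h$ with $h/2<\mu(R)\le h$. Let $J$ be the number of distinct scales. With unit lengths, $J=O(\log m)$.

**Theorem 1** *Fix any network. Consider randomized algorithms with $\delta\le1/(4\ln2m)$, or deterministic algorithms with $\delta\le1/(64J\ln m)$. In either case the optimal strong competitive ratio is*

1. *$\Theta(1/K)$ if preemption is unrestricted;*
2. *$\Theta(1/L)$ if preemption is forbidden;*
3. *$\Theta(1/N(\varepsilon))$ among algorithms with waste $\varepsilon$, for every $0\le\varepsilon\le\frac12$.*

*The implied constants are universal.*

The algorithms are given by Theorems 5 and 6, with $\varepsilon=\frac12$ for part 1 and $\varepsilon=0$ for part 2. The matching impossibility results are in Theorem 8.

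## 3 Bandwidth allocation for small calls

Each of our algorithms has two parts. An acceptance rule thins out the requests according to how much new demand they bring. A preemption rule then resolves the conflicts among the accepted calls. The same preemption rule is used throughout.

### 3.1 First tries

Let the **increment** of the $i$th call be

$$g_{c_i}=V(c_1,\dots,c_i)-V(c_1,\dots,c_{i-1}).$$

Then $0\le g_c\le v_c$ and $\sum_{c\in S}g_c=V(S)$. Suppose for the moment that calls can be split. To gain $V(S)/C$, it is natural to accept throughput $g_c/C$ from each call $c$.

Without preemption, this needs a large $C$. On a line of unit links, saturate the routes $[1,1],[1,2],\dots,[1,n]$ in this order. Route $[1,i]$ receives bandwidth $1/(Ci)$, so the first link carries about $(\ln n)/C$. However, most of this load is due to short routes, which contribute little throughput. Dropping the routes shorter than $\varepsilon n$ loses an $\varepsilon$ share of the throughput, and leaves a load of about $\ln(1/\varepsilon)/C$.

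In a general network a long call may pass through many overloaded links. Dropping it may then be cheaper than dropping a short call at each of them. We therefore let a call pay for every conflict in which it takes part, and preempt it when its payments reach its value.

### 3.2 The "auction" rule

> Let $F$ be the set of calls in service. Initially $f(e)=0$ for all links $e$. When a call $c$ is accepted:
>
> 1. Put $c$ in $F$, with a budget of $\mu(R_c)$.
> 2. While some link $e$ has $B_F(e)>1$:
>    - (a) Let $x$ be the smallest budget of a call in $F$ that uses $e$.
>    - (b) Add $x$ to $f(e)$, and subtract $x$ from the budget of every call in $F$ that uses $e$.
>    - (c) Preempt the calls whose budget is zero.
>
> **Figure 1:** The auction

Every iteration preempts a call, so the loop ends with a feasible set. From now on $A$ denotes the set of all accepted calls, and $P\subseteq A$ the set of preempted calls.

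**Lemma 2** *Let $f$ be the final price vector, and let $Q=\sum_{c\in A}v_c\min\{1,u_c\}$. Then $u_c\ge1$ for all $c\in P$. Moreover, $\|f\|\le Q$ and $v(P)\le Q$.*

**Proof:** The budget spent by a call $c$ is at most $\min\{\mu(R_c),f(R_c)\}$. A preempted call has spent exactly $\mu(R_c)$, so it has $u_c\ge1$.

Let the *payment* of $c$ be $b_c$ times the budget it has spent. The payments sum to at most $Q$. Each $c\in P$ pays $v_c$, which gives $v(P)\le Q$. When $f(e)$ is raised by $x$, the payments grow by $xB_F(e)\ge x$, which gives $\|f\|\le Q$. □

The auction thus produces prices under which every preempted call is expensive. The maximal inequality says that expensive calls cannot account for much of the cover.

**Lemma 3** *For every sequence $S$, price vector $f$, $\lambda>0$ and $0\le\varepsilon<1$,*

$$\sum_{c\in S:\,u_c\ge\lambda}g_c\le G_f(\lambda)\qquad\text{and}\qquad\sum_{c\in S}g_c\min\{1,u_c\}\le\varepsilon V(S)+N(\varepsilon)\|f\|.$$

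**Proof:** The increment $g_c$ is a sum of contributions from the links of $R_c$. A link $e$ contributes at most $\mu(e)$ over the whole sequence. Hence the increments of any set of calls sum to at most the length of the union of their routes. This is the first inequality.

The left side of the second inequality equals $\int_0^1\sum_{c:\,u_c\ge\lambda}g_c\,d\lambda$. Bound the integrand by $V(S)$ for $\lambda\le\varepsilon$, and by $G_f(\lambda)$ for $\lambda>\varepsilon$. □

### 3.3 The "credit" algorithm

The "credit" algorithm, CR, rounds the rule of Subsection 3.1 separately on each route. It needs very small calls, but it shows the main argument and gives our best constants. Let $\Delta$ be the largest number of routes through one link.

> The parameter is $C\ge1$. Each route has a credit, initially $0$. When a call $c$ arrives:
>
> 1. Add $g_c/C$ to the credit of $R_c$.
> 2. If this credit is positive, subtract $v_c$ from it, accept $c$, and run the auction. Otherwise reject $c$.
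>
> **Figure 2:** Algorithm CR

**Theorem 4** *Let $\delta<1/(2\Delta)$.*

*(a) If $0\le\varepsilon<1$ and $C\ge(N(\varepsilon)+K)/(1-2\delta\Delta)$, then CR has waste $\varepsilon$ and is strongly $\frac{1-\varepsilon}{C}$-competitive. In particular, it achieves the ratio $0.317(1-2\delta\Delta)/K$ for a suitable $C$.*

*(b) If $C=L/(1-\delta\Delta)$, then CR never preempts and is strongly $\frac{1-\delta\Delta}{L}$-competitive.*

**Proof:** Write $V=V(S)$, and let $g(R)$ be the sum of the increments of the calls on route $R$. Since $g_c/C\le v_c$, the credit of $R$ lies in $(-\delta\mu(R),0]$ after every step. The throughput accepted on $R$ is therefore between $g(R)/C$ and $g(R)/C+\delta\mu(R)$. In particular, $v(A)\ge V/C$. Note also that $\sum_Rf(R)\le\Delta\|f\|$ for every price vector $f$.

(a) Let $f$ be the final prices. By Lemmas 2 and 3,

$$\|f\|\le Q\le\frac1C\sum_{c\in S}g_c\min\{1,u_c\}+\delta\sum_Rf(R)\le\frac{\varepsilon V}{C}+\Big(\frac{N(\varepsilon)}C+\delta\Delta\Big)\|f\|.$$

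Preempted calls use only routes with $f(R)\ge\mu(R)$. Hence

$$v(P)\le\frac{G_f(1)}C+\delta\sum_{R:\,f(R)\ge\mu(R)}\mu(R)\le\Big(\frac KC+\delta\Delta\Big)\|f\|.$$

The assumption on $C$ says that $\frac KC+\delta\Delta\le1-\frac{N(\varepsilon)}C-\delta\Delta$. The two displays now give $v(P)\le\varepsilon V/C\le\varepsilon\,v(A)$. The gain is at least $(1-\varepsilon)v(A)\ge(1-\varepsilon)V/C$.

For the last claim take $\varepsilon=\frac13$. By (1), $N(\frac13)+K\le(1+\ln3)K$, and $\frac{2/3}{1+\ln3}>0.317$.

(b) Fix a link $e$, and let $f$ be $1$ on $e$ and $0$ elsewhere. By Lemma 3,

$$B_A(e)=\sum_{c\in A}v_cu_c\le\frac1C\int_0^\infty G_f(\lambda)\,d\lambda+\delta\Delta\le\frac LC+\delta\Delta=1.$$

No link is ever overloaded, so the gain is $v(A)\ge V/C$. □

### 3.4 The "balance" and "sampling" algorithms

The number $\Delta$ may be exponential in $m$. To handle larger calls deterministically, the "balance" algorithm, BAL, keeps the rounding error small on every *set* of links. It treats each scale separately. The **target** of a call is $y_c=g_c/(C\mu(R_c))$.

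> Let $C=640\,N(\varepsilon)$. All accepted calls go to one common auction. In each scale:
>
> 1. Accept every call until the total bandwidth accepted in this scale is at least $2\delta$. The calls that follow are the *later* calls.
> 2. For $X\subseteq E$, consider the later calls of this scale whose routes meet $X$. Let $y(X)$ be the sum of their targets. Let $a(X)$ be the total bandwidth of those that were accepted, whether or not they are still in service. Accept or reject each later call so as to minimize the resulting value of
> $$\Phi=\exp\frac{y(E)-a(E)}\delta+\sum_{X\ne\emptyset}m^{-2|X|}\exp\frac{a(X)-4y(X)}\delta .$$
>
> **Figure 3:** Algorithm BAL

**Theorem 5** *Let $0\le\varepsilon\le\frac12$ and $\delta\le1/(64J\ln m)$. The deterministic algorithm BAL has waste $\varepsilon$ and is strongly $\frac1{2560\,N(\varepsilon)}$-competitive.*

The proof is in Appendix A. Evaluating $\Phi$ takes exponential time. The randomized "sampling" algorithm, SMP, runs in polynomial time once $C$ is given, and it allows larger calls.

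> Let $C=N(\varepsilon/2)+K$. Reject every call with $g_c=0$. When any other call $c$ arrives:
>
> 1. Feed a *shadow* of $c$, with route $R_c$ and bandwidth $g_c/(C\mu(R_c))$, to a simulated auction.
> 2. Preempt the real calls whose shadows were preempted.
> 3. Select $c$ independently with probability $p_c=g_c/(8Cv_c)$. Accept $c$ if it is selected, its shadow is still in service, and it fits within the capacities.
>
> **Figure 4:** Algorithm SMP

**Theorem 6** *Let $0\le\varepsilon\le\frac12$ and $\delta\le1/(4\ln2m)$. Algorithm SMP has waste $\varepsilon$ and is strongly $\frac1{107\,N(\varepsilon)}$-competitive.*

The proof is in Appendix B.

## 4 Bandwidth allocation for calls of constant size

We now allow $\delta$ to be independent of the size of the network. The "fresh links" algorithm, FL, accepts a call only if most of its route has so far seen little accepted traffic. It needs to know nothing about the network other than $K$ and the link lengths. Any upper bound on $K$ may be used in place of $K$ throughout this section.

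> Let $s=1-\delta K$ and $\beta=s/(3K)$. A link is *fresh* if the calls accepted on it so far, including preempted ones, have total bandwidth less than $\beta$. When a call $c$ arrives:
>
> 1. If the fresh links of $R_c$ have total length at least $(1-\frac s3)\mu(R_c)$, accept $c$ and run the auction.
> 2. Otherwise reject $c$.
>
> **Figure 5:** Algorithm FL

**Theorem 7** *For every network and every $\delta<1/K$, the deterministic algorithm FL is strongly $\frac{(1-\delta K)^3}{30K^2}$-competitive.*

**Proof:** We first bound the preempted throughput. The calls accepted on a link while it is fresh have total bandwidth at most $\beta+\delta$. Let $f$ be the final prices. By Lemma 2, the union of the routes of the preempted calls has length at most $G_f(1)\le K\|f\|\le Kv(A)$. Count each preempted call only on the links that were fresh when it arrived. This gives

$$\Big(1-\frac s3\Big)v(P)\le(\beta+\delta)K\,v(A)=\Big(1-\frac{2s}3\Big)v(A).$$

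Hence $v(P)\le(1-\frac s3)v(A)$, and the gain is at least $\frac s3v(A)$.

Next we bound the cover. Let $Z$ be the set of links that are not fresh at the end. Then $\mu(Z)\le v(A)/\beta$. Let $f'$ equal $\mu$ on $Z$ and $0$ elsewhere. A link never becomes fresh again, so every rejected call has unit price at least $s/3$ under $f'$. The union of the routes of the rejected calls therefore has length at most

$$G_{f'}(s/3)\le\frac{3K}s\mu(Z)\le\frac{9K^2}{s^2}v(A).$$

On the remaining links all the demand comes from accepted calls. Thus $V(S)\le v(A)+9K^2v(A)/s^2\le10K^2v(A)/s^2$. The gain is at least $s^3V(S)/(30K^2)$. □

## 5 Optimality of the algorithms

We first prove the impossibility results that complete Theorem 1. They hold in every network and for every $\delta$. We then show that the restrictions on $\delta$ are needed.

**Theorem 8** *Fix a network and $0<\delta\le1$. Consider a strongly $\rho$-competitive algorithm, possibly randomized.*

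*(a) We have $\rho\le1/K$, even if the algorithm is off-line.*

*(b) If it is on-line and never preempts, then $\rho\le1/L$.*

*(c) If it is on-line and has waste $\varepsilon$, where $0<\varepsilon\le\frac12$, then $\rho\le3/N(\varepsilon)$.*

**Proof:** Fix a price vector $f\ne0$. Every feasible set $F$ satisfies

$$\sum_{c\in F}v_cu_c=\sum_ef(e)B_F(e)\le\|f\|. \tag{2}$$

List the routes in order of non-increasing unit price, and request $\lceil1/\delta\rceil$ calls of bandwidth $\delta$ on each route in turn. Let $S_\lambda$ be the prefix that consists of the calls with $u_c\ge\lambda$. Then $V(S_\lambda)=G_f(\lambda)$ for all $\lambda>0$.

By (2), the gain on $S_1$ is at most $\|f\|$. So $\rho\,G_f(1)\le\|f\|$, which proves (a).

For (b) and (c), run the algorithm on $S_\varepsilon$, with $\varepsilon=0$ in case (b). The sequence could have stopped after any prefix. Hence, for $\varepsilon<\lambda\le1$, the expected throughput accepted from $S_\lambda$ is at least $\rho\,G_f(\lambda)$. Integrate over $\lambda$, and apply (2) to the feasible set $A\setminus P$:

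$$\rho\int_\varepsilon^1G_f(\lambda)\,d\lambda\le\mathbf E\sum_{c\in A}v_c\min\{1,u_c\}\le\|f\|+\mathbf E\,v(P).$$

In case (b) the last term is zero. Taking the supremum over $f$ gives $\rho L=\rho N(0)\le1$.

In case (c) all calls have $u_c\ge\varepsilon$, so by (2) the gain is at most $\|f\|/\varepsilon$. The waste condition bounds $\mathbf E\,v(P)$ by $\frac\varepsilon{1-\varepsilon}$ times the expected gain, and hence by $2\|f\|$. Thus $\rho N(\varepsilon)\le3$. □

Theorems 7 and 8(a) together identify the networks to which the phenomenon of [BCK+99] extends.

**Corollary 9** *For a class of networks the following are equivalent.*

1. *There are constants $\delta,\rho>0$ such that every network in the class has a strongly $\rho$-competitive deterministic on-line preemptive algorithm for calls of bandwidth at most $\delta$.*
2. *The same holds with off-line algorithms.*
3. *$K$ is bounded on the class.*

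In the two constructions below some links are called *short*. The short links have equal lengths, which sum to $1$. Both bounds apply even to off-line algorithms.

**The threshold $\delta=1/K$:** Let $k\ge2$ be an integer, and let $\delta>1/k$. We construct networks with $K\le k$ whose optimal strong ratio is arbitrarily small.

Take $n\ge k$ routes, each with a private link of length $1$. For every set of $k$ routes, add a short link used by exactly these routes. No link lies on more than $k$ routes, so $G_f(1)\le\sum_Rf(R)\le k\|f\|$. Thus $K\le k$.

Request one call of bandwidth $\delta$ on each route. The cover is at least $n\delta$. A feasible set has fewer than $k$ calls, so its throughput is at most $2k\delta$. The ratio is at most $2k/n$.

**The factor $K^2$ for fixed $\delta$:** Fix any $\delta\in(0,1]$ and any integer $q\ge2$. We construct a network with $K\le2q+1$ whose optimal strong ratio is at most $3/q^2$, which is at most $27/K^2$.

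Let $r=\lfloor1/\delta\rfloor+1$. There are $q$ *core* links of length $1$. Each core lies on $qr$ routes of its own, and each of these routes has a private link of length $1/r$. For every set of $r$ routes, add a short link used by exactly these routes. All routes have the same length, which is between $1$ and $3$.

Request $r$ calls of bandwidth $\delta$ on every route. The private links alone contribute $q^2$ to the cover. Any $r$ calls share a short link and overload it. So a feasible set has total bandwidth at most $(r-1)\delta\le1$, and throughput at most $3$.

It remains to bound $K$. Fix $f$, and say that a route is *expensive* if $f(R)\ge\mu(R)$. We may assume that some route is expensive, so $\|f\|\ge1$. Let $n_i$ be the number of expensive routes through core $i$, and give each of them the weight $\frac1{2q}\big(\frac1{n_i}+\frac1r\big)$.

The total weight on a core is at most $\frac{1+q}{2q}\le1$, since $n_i\le qr$. The same bound follows for private links. On a short link the terms $1/n_i$ sum to at most $q$ and the terms $1/r$ sum to at most $1$, so the bound holds there too. Every expensive route has $f(R)\ge1$, and therefore

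$$\|f\|\ge\frac1{2q}\sum_{i:\,n_i>0}\Big(1+\frac{n_i}r\Big)\ge\frac{G_f(1)-1}{2q}.$$

Hence $G_f(1)\le(2q+1)\|f\|$, as claimed.

**The range of $\delta$ in Theorem 1:** In the last construction take $\delta=1/(q-1)$, so that $r=q$. Then $m=q+q^3+\binom{q^3}q$, and $\delta=\Theta(\log\log m/\log m)$. The optimal ratio multiplied by $K$ is at most $3(2q+1)/q^2$, which tends to $0$. So the conclusion of Theorem 1 fails for calls of this size, even when $J=1$.

## 6 Specific networks and extensions

In the three examples below, $\delta$ is as in Theorem 1. The upper bounds on $K$ are standard covering arguments. Let $\mathbf 1_e$ be the price vector that is $1$ on $e$ and $0$ elsewhere. Since $M$ is sublinear, $L=\max_e\sum_{e'}\mu(e')M\mathbf 1_e(e')$.

**The line and the single link.** Let the routes be the intervals of $n$ unit links, or of $n$ time slots. Any family of intervals has a subfamily with the same union that uses no link more than twice. Hence $K\le2$. Also $M\mathbf 1_i(j)=1/(|i-j|+1)$, so $L=O(\log n)$. For $f=\mathbf 1_1$ we have $G_f(\lambda)=\min\{n,\lfloor1/\lambda\rfloor\}$. Together with (1), this shows that the optimal strong ratio with waste $\varepsilon\le\frac12$ is

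$$\Theta\Big(\frac1{\log\min\{n,1/\varepsilon\}}\Big).$$

This is also the optimal *ordinary* competitive ratio with waste $\varepsilon$. Indeed, on the sequences of Theorem 8 for $f=\mathbf 1_1$, an off-line algorithm gains at least half the cover by serving only the longest route. All these calls start in the first slot, so the bound holds in both models of [BCK+99].

**Paths in a graph.** Let the routes be all simple paths of a simple graph with unit links. Let $d(e,e')$ be the smallest length of a path that contains both $e$ and $e'$, and let

$$\gamma=\max_{e,\ r\ge1}\frac{|\{e':d(e,e')\le r\}|}r.$$

Since $M\mathbf 1_e(e')=1/d(e,e')$, we have $K\ge\gamma$. Conversely, given $f$, choose link-disjoint paths of unit price at least $1$ greedily, longest first. Every path of unit price at least $1$ shares a link with a chosen path $R$ that is no shorter. It therefore lies within distance $2|R|$ of any fixed link of $R$. Summing over the chosen paths gives $G_f(1)\le\sum2\gamma|R|\le2\gamma\|f\|$.

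Thus $\gamma\le K\le2\gamma$, and constant strong competitiveness is possible exactly in graphs of linear growth. In the $n\times n$ mesh both $K$ and $L$ are $\Theta(n)$, so there preemption improves the strong ratio by at most a constant factor.

**The line with durations.** Let the routes be the rectangles in a grid of $n$ links by $T$ time slots, where $2\le n\le T$. For the corner $e=(1,1)$ we have $M\mathbf 1_e(x,t)=1/(xt)$. Any other choice of $e$ increases the sum of $M\mathbf 1_e$ by a factor of at most $4$. So $L=\Theta(\log n\log T)$. Taking $\lambda=1/n$ gives $K=\Omega(\log n)$.

For an upper bound on $K$, split the rectangles into at most $1+\log_2n$ groups, such that widths within a group differ by a factor of at most $2$. In each group choose disjoint rectangles of unit price at least $1$ greedily, longest duration first. Enlarge each chosen rectangle about its center, five times in width and three times in duration. The enlarged rectangles cover all rectangles of unit price at least $1$ in the group. Hence $K\le15(1+\log_2n)$.

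The optimal strong ratio is therefore $\Theta(1/\log n)$ with preemption, and $\Theta(1/(\log n\log T))$ without it. Again the hard sequences use only calls that start in the first slot.

**Routing and flexible starting times.** Suppose that each request is a finite menu of calls, such as several paths or several starting times. At most one of them may be accepted, and it must be chosen on arrival. Let $V^*$ be the largest cover of a sequence that takes one call from each menu. It is an upper bound on the off-line optimum.

**Corollary 10** *A strongly $\rho$-competitive algorithm with waste $\varepsilon$ yields an algorithm for menus that has waste $\varepsilon$ and gains at least $\frac\rho2V^*$.*

**Proof:** We use the greedy rule of [FNW78]. From each menu choose the call with the largest increment relative to the calls chosen so far, and pass it to the given algorithm. Let $S=c_1,c_2,\dots$ be the chosen calls, and let $o_1,o_2,\dots$ attain $V^*$. The cover is monotone and submodular, so

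$$V^*\le V(S)+\sum_i\big(V(c_1,\dots,c_{i-1},o_i)-V(c_1,\dots,c_{i-1})\big)\le2V(S).\qquad\square$$

**Other values and benchmarks.** Theorem 1 uses little about the cover. Give each route an arbitrary value $w(R)>0$ per unit of bandwidth, and use it in place of $\mu(R)$. Let $V$ be any bounded, monotone, submodular function of the calls that equals $v(S)$ on feasible sequences. Define $G_f(\lambda)$ as the supremum of $V$ over the sequences whose calls all have unit price at least $\lambda$, and define $K$, $L$ and $N(\varepsilon)$ from it as before.

Theorems 4, 5, 6 and 8, and hence Theorem 1, remain valid, with two changes in the proofs. In Lemma 3, submodularity gives $\sum_{c\in S'}g_c\le V(S')$ for every $S'\subseteq S$. In Theorem 8, the sequence is a concatenation of sequences that nearly attain $G_f(\lambda)$, one for each positive unit price $\lambda$ of a route, in decreasing order. The prefix $S_\lambda$ then consists of the blocks for prices at least $\lambda$.

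## A Correctness of algorithm BAL

Fix a scale $h$. Define $a^*(X)$ and $y^*(X)$ like $a(X)$ and $y(X)$, but over *all* calls of this scale, including those accepted in Step 1.

**Claim 11** *At all times $a^*(E)\ge y^*(E)$, and $a^*(X)\le4y^*(X)+8\delta|X|\ln m$ for every $X\subseteq E$.*

**Proof:** By (1), $C\ge2$, so $y_c\le b_c/2$ for every call. Suppose that a later call $c$ were accepted with probability $2y_c/b_c$, and let $Y\in\{0,b_c\}$ be the bandwidth accepted. For $0\le x\le1$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. Therefore

$$\mathbf E\exp(Y/\delta)\le1+4y_c/\delta\le\exp(4y_c/\delta),\qquad\mathbf E\exp(-Y/\delta)\le1-y_c/\delta\le\exp(-y_c/\delta).$$

No term of $\Phi$ increases in expectation, so the better of the two decisions does not increase $\Phi$. Initially $\Phi=(1+m^{-2})^m\le\exp(1)$. Each term thus stays at most $\exp(1)$, which gives

$$a(E)\ge y(E)-\delta,\qquad a(X)\le4y(X)+\delta(1+2|X|\ln m)\quad(X\ne\emptyset).$$

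The calls of Step 1 have total bandwidth less than $3\delta$. Since $4\le6\ln m$, the second assertion follows for $X\neq\emptyset$. It is trivial for $X=\emptyset$.

If there are no later calls, the first assertion holds because $b_c\ge y_c$. Otherwise the calls of Step 1 have total bandwidth at least $2\delta$. This exceeds their total target by at least $\delta$, which makes up for the deficit of the later calls. □

**Lemma 12** *For every price vector $f$,*

$$\sum_{c\in A}v_c\min\{1,u_c\}\le\frac{16}C\sum_{c\in S}g_c\min\{1,u_c\}+16\,\delta J\ln m\cdot\|f\|.$$

**Proof:** Fix a scale $h$. Form a random set $X$ by including each link $e$ independently with probability $1-\exp(-f(e)/h)$. Then $\mathbf E|X|\le\|f\|/h$, and a route $R$ meets $X$ with probability $1-\exp(-f(R)/h)$.

Let $\varphi(R)=\min\{\mu(R),f(R)\}$. For $x\ge0$ we have $\frac12\min\{1,x\}\le1-\exp(-x)\le\min\{1,x\}$. So every route $R$ of scale $h$ satisfies

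$$\tfrac12\varphi(R)\le h\Pr[R\text{ meets }X]\le2\varphi(R).$$

Take expectations in the second inequality of Claim 11, and multiply by $2h$. With the sums restricted to calls of scale $h$, we obtain

$$\sum_{c\in A}b_c\,\varphi(R_c)\le16\sum_{c\in S}y_c\,\varphi(R_c)+16\,\delta\ln m\cdot\|f\|.$$

Now $b_c\varphi(R_c)=v_c\min\{1,u_c\}$ and $y_c\varphi(R_c)=\frac{g_c}C\min\{1,u_c\}$. Summing over the $J$ scales proves the lemma. □

**Proof of Theorem 5:** Write $V=V(S)$. By Claim 11, the throughput accepted in scale $h$ is at least $\frac h2a^*(E)\ge\frac h2y^*(E)$. This is at least half the sum of $g_c/C$ over the calls of that scale. Hence $v(A)\ge V/(2C)$.

Let $\eta=\varepsilon/64$. By (1),

$$N(\eta)\le(1+2\ln64)N(\varepsilon)\le10N(\varepsilon)=C/64.$$

Let $f$ be the final prices, and let $Q$ be as in Lemma 2. Lemmas 12, 3 and 2, together with the assumption on $\delta$, give

$$Q\le\frac{16}C\big(\eta V+N(\eta)\|f\|\big)+\frac{\|f\|}4\le\frac{16\eta V}C+\frac{\|f\|}2\le\frac{16\eta V}C+\frac Q2.$$

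Therefore $v(P)\le Q\le32\eta V/C=\varepsilon V/(2C)\le\varepsilon\,v(A)$, so BAL has waste $\varepsilon$. Its gain is at least $(1-\varepsilon)V/(2C)\ge V/(2560\,N(\varepsilon))$. □

## B Correctness of algorithm SMP

**Proof of Theorem 6:** Write $V=V(S)$. The simulated auction does not depend on the random choices. The shadow of $c$ has throughput exactly $g_c/C$, so the proof of Theorem 4(a) applies to the shadows with the rounding terms $\delta\Delta$ omitted. Thus the shadows have total throughput $V/C$, of which at most $\frac\varepsilon2\cdot\frac VC$ is preempted.

Consider Step 3 for a call $c$, and a link $e\in R_c$. Let $Y_e$ be the total bandwidth of the earlier selected calls through $e$ whose shadows are in service. It is an upper bound on the real load of $e$. It is also a sum of independent variables in $[0,\delta]$, and $\mathbf EY_e\le\frac18$ because the shadows in service are feasible. Using $\exp(x)\le1+2x$ on $[0,1]$, we get $\mathbf E\exp(Y_e/\delta)\le\exp(\frac1{4\delta})$. By Markov's inequality,

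$$\Pr\big[Y_e>\tfrac12\big]\le\exp\Big(-\frac1{4\delta}\Big)\le\frac1{2m}.$$

Since $\delta\le\frac12$, the call $c$ fits with probability at least $\frac12$, independently of whether it is selected.

A call whose shadow is never preempted is therefore accepted, and kept, with probability at least $p_c/2$. A real call is preempted only if it is selected and its shadow is preempted. Since $p_cv_c=g_c/(8C)$,

$$\mathbf E[\text{gain}]\ge\Big(1-\frac\varepsilon2\Big)\frac V{16C},\qquad\mathbf E\,v(P)\le\frac{\varepsilon V}{16C}.$$

Hence $\mathbf E\,v(P)\le\frac\varepsilon{1-\varepsilon}\mathbf E[\text{gain}]$, which is the waste condition. Finally, (1) gives $C\le N(\varepsilon)+(1+\ln2)K\le5N(\varepsilon)$. The expected gain is at least $3V/(320\,N(\varepsilon))\ge V/(107\,N(\varepsilon))$. □
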